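\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Convergence of Online Subspace Descent\\ with Elementary Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many memory-efficient optimizers keep their state in a low-dimensional
subspace that moves during training. Liang, Liu, Chen and Liu gave a
continuous-time guarantee for these methods: under one condition on the
optimizer and one on the projection rule, the weights of a bounded solution
accumulate only at stationary points. Their argument rests on LaSalle's
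invariance principle. In this work, we prove the theorem in a few lines of
calculus. The key observation is that the Hamiltonian decreases at a rate in
which the projection matrix does not appear. The first condition, taken as
worded, can therefore be tested with a projection of our choice, and the
second condition is never needed. The conditions can also be read along whole
trajectories, as is required to include plain momentum. We prove that version
too, by a single passage to the limit, and we show that its condition on the
projection rule is necessary. Both proofs need only a continuous vector field.
\end{abstract}

\section{Introduction}

Optimizer states take up a large share of the memory used to train a language
model. GaLore~\cite{galore} reduces this cost by projecting gradients onto a
subspace that is recomputed periodically, and Online Subspace
Descent~\cite{osd} moves the subspace at every step. For the latter method,
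Liang et al.~\cite[Section~4.2]{osd} give a convergence theorem for non-convex
losses within the Hamiltonian descent framework~\cite{maddison,lion}. Their
proof, the only one we know, is brief because it delegates the limiting
argument to LaSalle's invariance principle.

In this work, we give a direct proof. If the gradient at a point is nonzero,
then \emph{some} projection detects it, and the hypothesis on the optimizer
makes the Hamiltonian decrease strictly under that projection. But the rate of
decrease is the same under \emph{every} projection. Each visit near the point
thus costs a fixed amount of energy, and a bounded solution cannot keep
returning. The argument involves no invariant sets and makes no use of the
update rule of the projection.

The hypotheses of~\cite{osd} admit a second reading, suggested by the proof
and examples given there. So that nothing is lost, we also prove the theorem
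under that reading. The second proof uses a classical time-shift argument. Its
gain is economy and weaker regularity, and we claim no new idea for it.

\section{Optimization Background}

We minimize a loss $L(W)$ over $W\in\RR^{n\times m}$, and write
$\ip AB=\operatorname{tr}(A^\top B)$ and $\norm A^2=\ip AA$.

\paragraph{Hamiltonian+Descent in a Subspace}
The optimizer keeps a state $S\in\RR^{k\times m}$ and a projection matrix
$P\in\RR^{n\times k}$, where $k\ge1$. In continuous time, Online Subspace
Descent~\cite[Section~4.1]{osd} is the system
\begin{equation}\label{equ:sys}
\begin{split}
\dot W_t&=P_t\,\partial_SH(W_t,S_t)-\Phi(\partial_WH(W_t,S_t)),\\
\dot S_t&=-P_t^\top\partial_WH(W_t,S_t)-\Psi(\partial_SH(W_t,S_t)),\\
\dot P_t&=\Gamma(P_t,\nabla L(W_t)).
\end{split}
\end{equation}
Here the Hamiltonian $H$ satisfies $\min_SH(W,S)=L(W)$, the damping maps
satisfy $\ip X{\Phi(X)}\ge0$ and $\ip Y{\Psi(Y)}\ge0$ for all $X,Y$, and
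$\Gamma$ is the projection rule. We abbreviate $z_t=(W_t,S_t,P_t)$ and
$H_t=H(W_t,S_t)$, and write \eqref{equ:sys} as $\dot z_t=F(z_t)$.

Throughout, $L$ and $H$ are continuously differentiable and
$\Phi,\Psi,\Gamma$ are continuous, so that $F$ is continuous. The smoothness
assumed in~\cite{osd} implies this.

\begin{exa}\label{exa:mom}
Take $H=L(W)+\frac12\norm S^2$, $\Phi(X)=\gamma X$ with $\gamma\ge0$, and
$\Psi(Y)=Y$. Then
\[
\dot W_t=P_tS_t-\gamma\nabla L(W_t),\qquad
\dot S_t=-P_t^\top\nabla L(W_t)-S_t .
\]
The case $\gamma=0$ is plain momentum in a subspace.
\end{exa}

\section{Difficulty in the Existing Analysis}\label{sec:difficulty}

The theorem of~\cite{osd} states that, for a bounded solution of
\eqref{equ:sys}, every accumulation point of $W_t$ is stationary, under two
conditions:
\begin{itemize}
\item[i)] If $\ddt H_t=0$, then $P_t^\top\nabla L(W_t)=0$ and $\dot W_t=0$.
\item[ii)] For each fixed $G\ne0$, the equation $\dot P_t=\Gamma(P_t,G)$ does
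not leave the set $Z_G=\{P:P^\top G=0\}$ positively invariant.
\end{itemize}

The first difficulty is the machinery behind the proof. In its textbook
development~\cite[Lemma~4.1 and Theorem~4.4]{khalil}, LaSalle's principle
starts from uniqueness of solutions and their continuous dependence on initial
data. It then shows that the positive limit set is nonempty, compact,
invariant and approached by the solution, and places this set inside the
largest invariant set on which $\ddt H_t=0$.

The second difficulty is the meaning of the conditions. As worded, i) concerns
a single instant, and ii) asks that \emph{some} trajectory leave $Z_G$.
However, \cite{osd} intends i) to include momentum, which satisfies it only
along whole trajectories, and the proof there uses that \emph{no} trajectory
stays in $Z_G$. We therefore prove the theorem both with the conditions as
worded and with the conditions as used. The two readings cannot be mixed
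freely: with i) as used and ii) as worded, the statement is false
(Example~\ref{exa:counter}).

\section{Dissipation Meets Subspace Descent: An Elementary Analysis}
\label{sec:theory}

After one computation in Section~\ref{sec:rate}, we give two independent
proofs.

\smallskip
\noindent$\bullet$ Section~\ref{sec:converge}: With the conditions as worded,
the theorem follows from the first half of i) alone.

\smallskip
\noindent$\bullet$ Section~\ref{sec:traj}: With the conditions as used, it
follows from one limit of time shifts.

\subsection{The Dissipation Rate Does Not Depend on the Projection}
\label{sec:rate}

Since $\ip{\partial_WH}{P\,\partial_SH}=\ip{\partial_SH}{P^\top\partial_WH}$,
the two terms containing $P$ cancel in the chain rule. This gives the identity
of~\cite{osd},
\begin{equation}\label{equ:rate}
\ddt H_t=-D(W_t,S_t),\qquad
D(W,S):=\ip{\partial_WH}{\Phi(\partial_WH)}
       +\ip{\partial_SH}{\Psi(\partial_SH)}\ \ge\ 0 .
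\end{equation}
Note that $D$ is continuous and that $P$ is not one of its arguments.

Along a bounded solution $(z_t)_{t\ge0}$, the continuous functions $H$ and $F$
are bounded, and $H_t$ is non-increasing by \eqref{equ:rate}. Hence there are
$h\in\RR$ and $v>0$ with
\begin{equation}\label{equ:two}
\lim_{t\to\infty}H_t=h,\qquad \norm{\dot z_t}\le v\quad\text{for all }t\ge0 .
\end{equation}

\subsection{Convergence to Stationary Points}\label{sec:converge}

By \eqref{equ:rate}, the first half of i), imposed on the system at a single
instant, is the following.

\begin{ass}\label{ass:point}
At every state $(W,S,P)$, if $D(W,S)=0$ then $P^\top\nabla L(W)=0$.
\end{ass}

Speaking of states is the same as speaking of instants along solutions, since
a local solution passes through every state. We assume neither the second half
of i) nor ii).

\begin{thm}\label{thm:point}
Under Assumption~\ref{ass:point}, for every bounded solution $(z_t)_{t\ge0}$
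of \eqref{equ:sys}, each accumulation point $W_*$ of $W_t$ as $t\to\infty$
satisfies $\nabla L(W_*)=0$.
\end{thm}

\begin{proof}
By boundedness, choose $t_j\to\infty$ with $(W_{t_j},S_{t_j})\to(W_*,S_*)$ for
some $S_*$. Suppose $\nabla L(W_*)\ne0$, and pick any matrix $P$ with
$P^\top\nabla L(W_*)\ne0$. Assumption~\ref{ass:point} at the state
$(W_*,S_*,P)$ gives $D(W_*,S_*)>0$, so $D\ge c>0$ on a ball of some radius
$2r>0$ about $(W_*,S_*)$. For large $j$, the point $(W_{t_j},S_{t_j})$ is
within $r$ of the center, so $(W_t,S_t)$ stays in the ball for the next $r/v$
units of time. By \eqref{equ:rate},
\[
H_{t_j}-H_{t_j+r/v}\ \ge\ cr/v .
\]
The left side tends to $h-h=0$, a contradiction.
\end{proof}

The matrix $P$ in this proof is unrelated to the projections $P_t$ that the
optimizer uses. This is why their limiting behavior never has to be studied.

\subsection{Convergence under Conditions on Trajectories}\label{sec:traj}

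We now take the conditions in the form in which the proof in~\cite{osd}
applies them. Call a solution \emph{complete} if it is defined for all
$t\in\RR$.

\begin{ass}\label{ass:traj}
\leavevmode
\begin{itemize}
\item[\textup{i$'$)}] Every bounded complete solution of \eqref{equ:sys} with
$H_t$ constant has $P_t^\top\nabla L(W_t)=0$ and $\dot W_t=0$ for all $t$.
\item[\textup{ii$'$)}] For $G\ne0$, no bounded complete solution of
$\dot P_t=\Gamma(P_t,G)$ has $P_t^\top G=0$ for all $t$.
\end{itemize}
\end{ass}

Imposing these conditions only on bounded complete solutions makes them
weaker. The versions for all solutions on intervals or half-lines are
therefore covered too.

We use the Arzel\`a--Ascoli theorem in the following form. A uniformly bounded
sequence of $v$-Lipschitz curves in a finite-dimensional space, defined on
intervals that exhaust $\RR$, has a subsequence that converges uniformly on
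every compact interval.

\begin{thm}\label{thm:traj}
The conclusion of Theorem~\ref{thm:point} also holds with
Assumption~\ref{ass:traj} in place of Assumption~\ref{ass:point}.
\end{thm}

\begin{proof}
Let $t_j\to\infty$ with $W_{t_j}\to W_*$, and put $G=\nabla L(W_*)$. By
\eqref{equ:two} and Arzel\`a--Ascoli, a subsequence of the curves
$s\mapsto z_{t_j+s}$ converges uniformly on compact intervals to a bounded
curve $\bar z_s=(\bar W_s,\bar S_s,\bar P_s)$, $s\in\RR$. Taking limits in the
integral form of \eqref{equ:sys} and in $H_{t_j+s}$ gives
\[
\bar z_s=\bar z_0+\int_0^sF(\bar z_u)\,\mathrm du,\qquad
H(\bar W_s,\bar S_s)=h\qquad\text{for all }s .
\]
So i$'$) applies to $\bar z$ and yields $\bar W_s\equiv W_*$ and
$\bar P_s^\top G\equiv0$. The last line of \eqref{equ:sys} now says that
$\bar P$ solves $\dot P=\Gamma(P,G)$, and ii$'$) forces $G=0$.
\end{proof}

The proof uses no theorem on existence, uniqueness or continuous dependence
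for differential equations, and no property of limit sets.

\subsection{General Projection Operators and Optimizers}

Both proofs apply to the linear operators $\mathcal P$
of~\cite[Section~4.3]{osd}, with the adjoint $\mathcal P^*$ in place of
$P^\top$. For Theorem~\ref{thm:point} we need each $G\neq0$ to satisfy
$\mathcal P^*(G)\ne0$ for some admissible $\mathcal P$. This holds, for
instance, for the operators $X\mapsto PXQ$.

The proof of Theorem~\ref{thm:traj} uses the form of the first two equations
of \eqref{equ:sys} only to obtain \eqref{equ:two}. Under
Assumption~\ref{ass:traj}, it thus covers any continuous autonomous equations
for $(W_t,S_t)$ on a closed state space with a continuous non-increasing $H$.
This matters for Adam, whose factor $1/(\sqrt V+e)$, with $e>0$, is continuous
but not differentiable at $V=0$.

\section{Examples}

The proofs above are complete. This section only clarifies the scope of their
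hypotheses.

\subsection{Which Optimizers Does Each Reading Cover?}

In Example~\ref{exa:mom} we have
$D=\gamma\norm{\nabla L(W)}^2+\norm S^2$. If $\gamma>0$, then $D=0$ forces
$\nabla L(W)=0$ and $S=0$. So i) holds as worded, and
Theorem~\ref{thm:point} applies with any $\Gamma$.

A full-space term of this kind is unavoidable under
Assumption~\ref{ass:point}. To see this, fix $W$ with $G=\nabla L(W)\ne0$, and
let $S$ minimize $H(W,\cdot)$, so that $\partial_SH=0$. The function
$H(\cdot,S)-L$ is nonnegative and vanishes at $W$, so $\partial_WH=G$. Hence
$\ip G{\Phi(G)}=D(W,S)>0$.

Plain momentum, $\gamma=0$, therefore needs Theorem~\ref{thm:traj}. It
satisfies i$'$): if $H_t$ is constant then $S_t\equiv0$, and the two equations
of Example~\ref{exa:mom} give $\dot W_t=0$ and $P_t^\top\nabla L(W_t)=0$.

\subsection{Can the Condition on the Projection Rule be Weakened?}

Not in Theorem~\ref{thm:traj}. Suppose that $\Gamma$ violates ii$'$) for some
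$G\ne0$ and some bounded curve $P_t$. Take plain momentum with
$L(W)=\frac12\norm W^2$. Then $(W_t,S_t,P_t)=(G,0,P_t)$ is a bounded solution
of \eqref{equ:sys} whose gradient equals $G$ forever. Thus a rule $\Gamma$
guarantees the conclusion for all systems satisfying i$'$) if and only if it
satisfies ii$'$).

\begin{exa}\label{exa:counter}
Condition ii) does not imply ii$'$). Let $n=4$, $m=k=1$ and $\Gamma(P,G)=JP$,
where $J(x_1,x_2,x_3,x_4)=(-x_2,x_1,-x_4,x_3)$. For any $G\ne0$, the solution
that starts at $JG\in Z_G$ leaves $Z_G$, because at time $0$
\[
\ddt P_t^\top G=(J^2G)^\top G=-\norm G^2\ne0 .
\]
So ii) holds. Yet the solution $P_t=(\cos t,\sin t,0,0)^\top$ stays in $Z_G$
for $G=(0,0,1,0)^\top$. By the construction above, i$'$) and ii) together do
not imply convergence to stationary points.
\end{exa}

\section{Related Works}

We discuss earlier work on the proof techniques and on subspace optimizers.

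\paragraph{Lyapunov Analysis}
The closest work is Liang et al.~\cite{osd}, to whom the system
\eqref{equ:sys}, the identity \eqref{equ:rate} and the theorem are due. The
last two sentences of the proof of Theorem~\ref{thm:traj} follow their use of
the two conditions. Nguyen et al.~\cite{hfac} likewise apply LaSalle's
principle~\cite{lasalle} to factorized Hamiltonian optimizers. The estimate
that each visit costs a fixed amount of energy is the usual argument for
Barb\u{a}lat's lemma~\cite{barbalat}; see Farkas and Wegner~\cite{farkas} for
its history and a quantitative form. Taking limits of time shifts is the
classical mechanism behind the invariance of limit sets~\cite{hartman}, and
hence behind LaSalle's principle itself. Williamson and
Stillfjord~\cite{williamson} use it for stochastic Hamiltonian descent. What
we have not seen elsewhere is the free choice of projection in
Theorem~\ref{thm:point}, the resulting redundancy of ii), and the separation
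of ii) from ii$'$).

\paragraph{Convergence of Subspace Optimizers}
Later guarantees concern particular discrete algorithms. He et al.~\cite{he}
show that GaLore can fail under gradient noise, and prove rates for random
projections. Nguyen and Nguyen~\cite{lean} and Yang et al.~\cite{yang} prove
rates for subspace momentum combined with a gradient step in the orthogonal
complement. That step plays a role similar to the full-space term $\Phi$ in
Theorem~\ref{thm:point}.

\section{Conclusion}

We have proved the convergence theorem for Online Subspace Descent from first
principles, under both readings of its hypotheses. As worded, it follows from
a free choice of projection and a one-line energy estimate, with no condition
on the projection rule. Read along trajectories, it follows from one limit of
time shifts, under a condition on the rule that is also necessary.

Two questions remain. (1) The online PCA objective of~\cite{osd} is even in
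$P$, so its gradient flow has the solution $P_t\equiv0$ and violates ii$'$).
Does plain momentum with this rule still reach stationary points from almost
every initialization? (2) Which quantitative forms of ii$'$) give rates of
convergence?

\end{document}
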